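# Cut, Conductance, and Distance: The Round Complexity of Convex Optimization with Overlapping Subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is saved by overlap in convex graph-structured optimization. For every graph and every cover by subdomains, the worst-case error after $T$ rounds is governed by a modulus $M_p$ of the connected sets that fit in no subdomain. The objective gap has order $(M_p/T)^p$ when solutions are bounded and gradients are $(p-1)$-Hölder, $1\le p\le2$. The squared distance to the solution has order $(M_2/T)^2$ for strongly convex problems with convex constraints and bounded multipliers. The relative gap has order $\exp(-\Theta(T/(\sqrt\kappa M_\infty)))$ for smooth, strongly convex problems with a sufficiently large condition number $\kappa$. Apart from the scale of the data, the constants depend only on the maximum degree and the number of subdomains per node. The upper bounds hold in every dimension. The lower bounds use high-dimensional node variables and cover all randomized schemes with messages of subexponential length. For two subdomains, $p=1,2,\infty$ give the minimum cut, the effective conductance, and the distance across the overlap.

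**Index Terms:** decomposition, overlap, constrained optimization, communication complexity

## I. Introduction

A decentralized architecture gives each processor the data of one part of a network. Enlarging the parts until they overlap costs computation and privacy, in exchange for fewer coordination rounds. Shin, Zavala, and Anitescu [1] analyzed this exchange for positive definite quadratic programs. Their Schwarz scheme converges when the overlap is wide enough, and their bound on its contraction factor decreases exponentially with the width. They observed numerically that the scheme beats the alternating direction method of multipliers (ADMM), and they left the analysis of constraints open.

This paper asks what a given overlap is worth to the best possible scheme. The width answers the question for smooth, strongly convex problems. With constraints, the answer is the electrical resistance of the overlap. For Lipschitz convex problems, it is the smallest cut. These quantities behave very differently. On a grid strip, a width of $\omega$ divides the number of rounds by factors of order $\omega$, $\sqrt\omega$, and $1$, respectively. On two binary trees joined by an edge, the second factor also stays bounded.

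The analysis in [1] was extended to constrained quadratic programs in [2], and the underlying sensitivity estimate to nonlinear programs in [3]. These results need linear independence of the active constraints, and their rates depend on singular value bounds for the optimality systems. Upper bounds for convex Schwarz methods under a stable decomposition assumption appear in [4], [5]. Without shared data, Arjevani and Shamir [6] obtained the same powers of $T$ as lower bounds for schemes obeying a span condition. Scaman et al. [7] studied the effect of the communication network. We know of no earlier matching bounds in terms of the geometry of an overlap.

The contributions are: (i) a scheme that tapers the local objectives across the overlap, converges globally for every overlap, and allows degenerate constraints; (ii) matching lower bounds for every graph and cover, in high dimension and with unlimited local computation; and (iii) a resulting criterion for comparing decompositions.

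Several ingredients are known. Modulus on graphs goes back to Duffin [8]; see also [9]. Operators have been split by partitions of unity for parabolic equations [10]. We use the Peaceman–Rachford iteration [11] and its ergodic analysis [12]. The smooth, strongly convex upper bound is the familiar combination of redundant computation [13] and acceleration [14]. The lower bounds use Nesterov's chain [14] and a pointer jumping theorem of Viola and Wigderson [15]. Related communication arguments were applied to linear programming in [16]. The new step is to derive the scheme from the primal modulus problem and the hard instances from its dual, which makes the bounds meet.

Section II fixes the model, and Section III defines the modulus. Section IV states the main theorems. Sections V and VI treat implementation and examples, and Section VII concludes. The main proofs are in the Appendix.

## II. Basic Notation and Setting

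Euclidean norms and cardinalities are written $|\cdot|$. Let $G(V,E)$ be a finite connected graph with distance $d_G$ and maximum degree $\Delta$, and put $\nu:=\Delta+1$. The set $\mathcal N[i]$ consists of $i$ and its neighbors. Node $j$ carries a variable $x_j\in\mathbb R^{n_j}$. We write $n:=\sum_jn_j$ and $x_{[i]}:=\{x_j\}_{j\in\mathcal N[i]}$. The problem is

$$\min_x\ \varphi(x):=\sum_{i\in V}\phi_i(x_{[i]}).\tag{1}$$

Each $\phi_i$ is closed, proper, and convex. Constraints are encoded by the value $+\infty$.

A family $\lambda_i=\{\lambda_{ij}\}_{j\in\mathcal N[i]}$, $i\in V$, is *balanced* if $\sum_{i\in\mathcal N[j]}\lambda_{ij}=0$ for every $j$. We assume that there are a solution $x^*$ and balanced multipliers $\lambda_i^*\in\partial\phi_i(x^*_{[i]})$. This holds for every solvable problem whose terms are finite, or finite on polyhedral domains with finite convex extensions. Put $\varphi^*:=\varphi(x^*)$.

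**Definition 1.** We consider three problem classes.

- **(a)** In $\mathcal H_p$, $1\le p\le2$, each $\phi_i$ is finite, and its subgradients at $y,y'$ differ by at most $L|y-y'|^{p-1}$, with $0^0:=1$. Also, $|x_j^*|\le D$ for all $j$. The error of $x$ is $\varphi(x)-\varphi^*$.
- **(b)** In $\mathcal C$, each $\phi_i$ is $\sigma$-strongly convex, with arbitrary convex constraints, and $|\lambda_i^*|\le L$. The error is $|x-x^*|^2$.
- **(c)** In $\mathcal S$, each $\phi_i$ is $\sigma$-strongly convex with a $\kappa\sigma$-Lipschitz gradient. The error is $(\varphi(x)-\varphi^*)/(\varphi(0)-\varphi^*)$, where $x^*\ne0$.

The state estimation problem of [1] belongs to $\mathcal S$ once each prior term is shared among neighboring nodes. With hard limits on the angle differences, it belongs to $\mathcal C$.

The subdomains $W_1,\dots,W_K$ are proper subsets that cover $V$. Each node lies in at most $\chi$ of them. For example, [1] takes a partition $\{V_k\}$ and uses $W_k=V_k^\omega:=\{i:d_G(i,V_k)\le\omega\}$. **Throughout, $c$ and $C$ are positive constants that depend only on $\Delta$ and $\chi$.**

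**Definition 2.** In a *$T$-round scheme*, processor $k$ knows $\phi_i$ for $i\in W_k$. The graph, cover, dimensions, and class parameters are public. In each round, all processors simultaneously post messages. A message may be any function of the sender's data, the earlier messages, and shared random bits. The output $x$ is computed from the messages and the random bits.

## III. Graph-Induced Measures of Overlap

**Definition 3.** A subtree $\gamma$ of $G$ is *crossing* if no $W_k$ contains all its nodes. Edge lengths $\rho\in\mathbb R^E_{\ge0}$ are *admissible* if $\rho(\gamma):=\sum_{e\in\gamma}\rho_e\ge1$ for every crossing tree. For $1\le p\le\infty$,

$$M_p:=\min\{\|\rho\|_p:\rho\text{ is admissible}\}.$$

Thus $1/M_\infty$ is the least number of edges in a crossing tree. For $K=2$, a tree is crossing exactly when it joins $V\setminus W_1$ to $V\setminus W_2$. Then $M_1$ is the minimum edge cut between these two sets, $M_2^2$ is their effective conductance with unit resistors, and $1/M_\infty$ is their distance [8], [9].

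Admissible lengths give a slowly varying partition of unity.

**Lemma 1.** *Let $\rho$ be admissible, and let $u_k(i)$ be the $\rho$-distance from $i$ to $V\setminus W_k$. Then $\sum_ku_k(i)\ge1$. Define*

$$\theta_k(i):=\frac{u_k(i)^2}{\sum_lu_l(i)^2},\qquad \eta_k(j):=\min_{i\in\mathcal N[j]}\theta_k(i),\qquad g_j:=\sqrt2\,\chi\sum_{e\ni j}\rho_e .$$

*Then $\|g\|_p\le C\|\rho\|_p$ and, for $i,i'\in\mathcal N[j]$,*

$$0\le\theta_k(i)-\eta_k(j)\le2g_j\sqrt{\theta_k(i)},\qquad\sum_k|\theta_k(i)-\theta_k(i')|\le2g_j.\tag{2}$$

Dually, many crossing trees can share the graph.

**Lemma 2.** *For $1\le p\le2$, there are lengths $\rho_e>0$ and weights $w_\gamma>0$ on a family of crossing trees such that*

$$\sum_\gamma w_\gamma=M_p^p,\qquad\sum_{\gamma\ni e}w_\gamma\le\rho_e^{p-1},\qquad1\le\rho(\gamma)\le2.\tag{3}$$

Appendix A proves both lemmas.

## IV. Round Complexity with Overlap

### A. Tapered Coordination

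Take the weights of Lemma 1, and put

$$m_k(j):=\frac1{|\mathcal N[j]|}\sum_{i\in\mathcal N[j]}\theta_k(i).$$

Then $\sum_km_k(j)=1$. Processor $k$ keeps a copy $x_j^k$ whenever $m_k(j)>0$. Its objective is

$$F_k(x^k):=\sum_{i:\theta_k(i)>0}\theta_k(i)\phi_i(x^k_{[i]}),$$

which uses only data from $W_k$. Given penalties $\tau_j>0$ and a balanced $\lambda$, define

$$(\Gamma\lambda)^k_j:=\frac1{\tau_jm_k(j)}\sum_{i\in\mathcal N[j]}\theta_k(i)\lambda_{ij}.$$

A *stage* of length $J$ starts from a point $x^0$ and a balanced $\lambda^0$. It sets $z_j^k:=x_j^0+(\Gamma\lambda^0)_j^k$ and performs $J$ rounds of

$$\begin{aligned}
x^k&\leftarrow\operatorname*{argmin}_{x^k}\ F_k(x^k)+\tfrac12\sum_j\tau_jm_k(j)|x_j^k-z_j^k|^2,\\
z_j^k&\leftarrow2\sum_lm_l(j)(2x_j^l-z_j^l)-(2x_j^k-z_j^k).
\end{aligned}\tag{4}$$

Let $\hat x^k$ be the mean of the $J$ iterates. The stage returns local estimates and a global point:

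$$y_i:=\sum_k\theta_k(i)\hat x^k_{[i]},\qquad x_j^+:=\sum_km_k(j)\hat x^k_j=\frac1{|\mathcal N[j]|}\sum_{i\in\mathcal N[j]}y_{ij}.\tag{5}$$

**Lemma 3.** *Put $c_0:=4\nu^2\chi$. For every balanced $\lambda$,*

$$\sum_i\big(\phi_i(y_i)-\langle\lambda_i,y_i\rangle\big)-\varphi^*\le\frac1{4J}\sum_j\Big(\tau_j|x_j^0-x_j^*|^2+\frac{c_0g_j^2}{\tau_j}\sum_{i\in\mathcal N[j]}|\lambda_{ij}-\lambda_{ij}^0|^2\Big).\tag{6}$$

See Appendix B. The factor $g_j^2$ is the benefit of tapering: an error in the multipliers matters only in proportion to the slope of the weights. Repeating stages of doubling length gives parts (a) and (b) below.

**Theorem 1.** *For every graph and cover as in Section II, all dimensions, and every $T\ge1$, there are deterministic $T$-round schemes that post at most $Cn$ real numbers per round and have error at most*

- *(a) $CL\,(DM_p/T)^p$ on $\mathcal H_p$;*
- *(b) $C\,(LM_2/(\sigma T))^2$ on $\mathcal C$;*
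- *(c) $2\exp(-cT/(\sqrt\kappa M_\infty))$ on $\mathcal S$.*

Appendix C contains the proof.

**Remark 1.** Hard constraints can stall the scheme of [1], which freezes the variables outside $W_k$. On an even cycle, minimize $\frac12\sum_i(x_i-\frac52(-1)^i)^2$ subject to $|x_i-x_{i+1}|\le1$. The solution is $x_i^*=(-1)^i/2$. For $|t|\le1/w$, the point $x_i^*+t$ solves the subproblem on the proper arc $\{1,\dots,w\}$, with multiplier $1-(-1)^iit\ge0$ on edge $\{i,i+1\}$. By symmetry, it is a fixed point for every cover by proper arcs of at most $w$ nodes.

**Remark 2.** The multiplier bound in $\mathcal C$ does not require independent constraints. Suppose that the domain of each $\phi_i$ has diameter at most $D$ and contains a ball of radius $r$ about $\bar x_{[i]}$, for one common $\bar x$. Suppose also that $\phi_i$ varies by at most $b$ on its domain. The subgradient inequality gives

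$$r|\lambda_i^*|\le b+\langle\lambda_i^*,(x^*-\bar x)_{[i]}\rangle.$$

Fix a node $o$, and sum with weights $\vartheta_i:=(1+r/(2D))^{-d_G(o,i)}$. By balance, the inner products contribute

$$\sum_{i,j}(\vartheta_i-\vartheta_j)\langle\lambda^*_{ij},x_j^*-\bar x_j\rangle\le\frac r2\sum_i\vartheta_i|\lambda_i^*|.$$

Hence $|\lambda_o^*|\le(2b/r)\sum_i\vartheta_i$. This is independent of network size under uniformly subexponential growth.

### B. Limits of Coordination

Some limit on message length is necessary, since otherwise the processors could post all their data. A very weak limit suffices.

**Theorem 2.** *Fix a graph and cover as in Section II, an integer $T\ge1$, and a class with its parameters. For $\mathcal S$, assume $\kappa\ge32\nu$. There is $a>0$, depending on these data, with the following property. For every sufficiently large $n$, there are node dimensions with sum $n$ such that every $T$-round scheme posting at most $2^{an}$ bits has, on some problem in the class, expected error at least*

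- *(a) $cL\,(DM_p/T)^p$ for $\mathcal H_p$;*
- *(b) $c\,(LM_2/(\sigma T))^2$ for $\mathcal C$;*
- *(c) $c\exp(-CT/(\sqrt\kappa M_\infty))$ for $\mathcal S$.*

The proof, in Appendix D, winds a chain of variables repeatedly around a crossing tree. Every processor misses a node of the tree, so the direction of the solution cannot be followed for more than one lap per round. Lemma 2 determines how many chains fit within the class parameters.

Theorems 1 and 2 give the following orders for the number of rounds needed to reach a small error $\epsilon$.

| Class | Rounds | Relevant quantity for $K=2$ |
|---|---|---|
| $\mathcal H_1$ | $M_1LD/\epsilon$ | minimum cut |
| $\mathcal H_2$ | $M_2D\sqrt{L/\epsilon}$ | effective conductance |
| $\mathcal C$ | $M_2L/(\sigma\sqrt\epsilon)$ | effective conductance |
| $\mathcal S$ | $M_\infty\sqrt\kappa\log(1/\epsilon)$ | distance |

## V. Implementation Details

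Iteration (4) needs communication only between processors that share a variable. Any positive admissible $\rho$ can be used, with $\|\rho\|_p$ replacing $M_p$ in the bounds. For $K=p=2$, optimal lengths are the voltage drops across the overlap, which come from one Laplacian solve. The scheme for $\mathcal C$ does not need to know $L$.

Theorem 1 counts real numbers, whereas Theorem 2 counts bits. The schemes do not exploit infinite precision. The update of $z$ is nonexpansive in the norm of Appendix B and fixes $z^*:=x^*+\Gamma\lambda^*$. If rounding changes each update by at most $\varepsilon$, the telescoping bound in that appendix increases by at most

$$J\varepsilon\big(2\|z^0-z^*\|+2\|\Gamma(\lambda-\lambda^*)\|+3J\varepsilon\big).$$

The estimates in Appendix C bound these norms independently of $n$. Rounded outputs are controlled by the triangle inequality or by (9), and accelerated gradient steps are Lipschitz uniformly in $n$. For a fixed network, $T$, accuracy, and magnitude of the data, $O(\log n)$ bits per number therefore suffice.

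## VI. Case Study

We evaluate the modulus for the subdomains $V_k^\omega$ of [1].

*No overlap.* If $\omega=0$, a tree is crossing exactly when it contains an edge between two parts. So $M_p^p$ is the number $E_{\rm cut}$ of such edges. On $\mathcal C$, in high dimension and at small error, every scheme restricted to these data needs at least order $\sqrt{E_{\rm cut}}/M_2$ times as many rounds as the tapered scheme on a cover with modulus $M_2$. This includes ADMM with any penalty, and is a worst-case counterpart of the experiment in [1].

*A grid strip.* Cut a long rectangular grid with $w$ rows into left and right halves. The overlap is crossed by $w$ disjoint paths of $2\omega+1$ edges. Giving these edges length $1/(2\omega+1)$ is admissible, and Hölder's inequality on each path shows that it is optimal. Hence

$$M_p=w^{1/p}(2\omega+1)^{1/p-1}.$$

Overlap saves a factor of order $(2\omega+1)^{1-1/p}$.

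*Two radial networks.* Join the roots of two complete binary trees of depth at least $\omega$, and take the trees as the parts. The series and parallel laws give

$$M_1=1,\qquad M_2^{-2}=3-2^{1-\omega},\qquad M_\infty^{-1}=2\omega+1.$$

Problems in $\mathcal S$ gain as much here as on the strip. For problems in $\mathcal C$, the worst-case gain is bounded by an absolute constant, however wide the overlap.

*General partitions.* Let $E_{k,s}$ count the edges leaving $V_k^s$, and put $R_k:=\sum_{s=0}^\omega E_{k,s}^{-1}$. Give these edges length $1/(R_kE_{k,s})$, and take the maximum over $k$. A crossing tree that meets $V_k$ must leave $V_k^\omega$, so the lengths are admissible. Therefore

$$M_2^2\le\sum_k1/R_k.$$

In this bound, each added layer contributes the reciprocal of its boundary size. For constrained problems, this favors placing the overlap along long, narrow parts of the network.

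## VII. Conclusions and Future Work

For the three classes considered, the modulus of the crossing trees determines the worst-case value of an overlap. The constants depend on the degree and on the number of subdomains per node, and for $\mathcal S$ they also enter the exponent. The lower bounds use high-dimensional node variables and data with exponentially long descriptions. The complexity for scalar node variables, the sharp dependence on $\chi$, and asynchronous versions of (4) remain open.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* For each $k$, take a $\rho$-shortest path from $i$ to $V\setminus W_k$. A spanning tree of their union is crossing, so $\sum_ku_k(i)\ge1$. At most $\chi$ entries of $u(i)$ are nonzero. Hence $|u(i)|\ge\chi^{-1/2}$, and $|u(i)-u(j)|\le\sqrt{2\chi}\,\rho_e$ for $e=\{i,j\}$.

Put $h(i):=u(i)/|u(i)|$, so that $\theta_k=h_k^2$. Projection onto the ball of radius $\chi^{-1/2}$ is nonexpansive, which gives $|h(i)-h(j)|\le\sqrt2\chi\rho_e$. Thus $|h(i)-h(i')|\le g_j$ for $i,i'\in\mathcal N[j]$. The first part of (2) follows from $s^2-t^2\le2s(s-t)$. The second follows from Cauchy–Schwarz and $|h(i)+h(i')|\le2$. The degree bound gives $\|g\|_p\le C\|\rho\|_p$. ∎

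*Lemma 2.* Minimize $\frac1p\sum_e\rho_e^p$ over admissible lengths. The constraints are linear, so multipliers $w_\gamma\ge0$ exist. They satisfy $\sum_{\gamma\ni e}w_\gamma\le\rho_e^{p-1}$, with equality if $\rho_e>0$. Also, $\rho(\gamma)=1$ if $w_\gamma>0$. Multiplying by $\rho_e$ and summing gives $\sum_\gamma w_\gamma=M_p^p$. Discard the trees of zero weight, and add $1/|E|$ to every length. ∎

### B. Proof of Lemma 3

Give the space of copies the inner product

$$\langle\mathbf a,\mathbf b\rangle:=\sum_{k,j}\tau_jm_k(j)\langle a_j^k,b_j^k\rangle$$

and the corresponding norm $\|\cdot\|$. Identify a global point with its equal copies. Averaging with weights $m_k(j)$ is the orthogonal projection $P$ onto such points.

For balanced $\lambda$, we have $P\Gamma\lambda=0$ and $\langle\Gamma\lambda,\hat{\mathbf x}\rangle=\sum_i\langle\lambda_i,y_i\rangle$. Balance, (2), and Cauchy–Schwarz give

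$$\Big|\sum_{i\in\mathcal N[j]}\theta_k(i)\lambda_{ij}\Big|^2=\Big|\sum_{i\in\mathcal N[j]}(\theta_k(i)-\eta_k(j))\lambda_{ij}\Big|^2\le4\nu g_j^2m_k(j)\sum_{i\in\mathcal N[j]}|\lambda_{ij}|^2.$$

Each variable has at most $\nu\chi$ copies, so

$$\|\Gamma\lambda\|^2\le c_0\sum_j\frac{g_j^2}{\tau_j}\sum_{i\in\mathcal N[j]}|\lambda_{ij}|^2.\tag{7}$$

Let $F:=\sum_kF_k$, so that $F(x^*)=\varphi^*$. One round of (4) has $s:=z-\mathbf x\in\partial F(\mathbf x)$ and $z^+=(2P-I)(\mathbf x-s)$. Put $v:=\Gamma\lambda$. The isometry $2P-I$ maps $x^*-v$ to $x^*+v$. Consequently,

$$\|z-x^*-v\|^2-\|z^+-x^*-v\|^2=4\langle\mathbf x-x^*,s-v\rangle\ge4\big(F(\mathbf x)-\varphi^*-\langle v,\mathbf x\rangle\big).$$

Sum over the rounds and use convexity:

$$F(\hat{\mathbf x})-\varphi^*-\langle v,\hat{\mathbf x}\rangle\le\frac{\|z^0-x^*-v\|^2}{4J}=\frac{\|x^0-x^*\|^2+\|\Gamma(\lambda^0-\lambda)\|^2}{4J}.$$

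Jensen's inequality gives $F(\hat{\mathbf x})\ge\sum_i\phi_i(y_i)$. Now apply (7). ∎

### C. Proof of Theorem 1

For (a) and (b), choose positive admissible lengths with $\|\rho\|_p\le2M_p$, where $p=2$ in (b). Let $A:=L(DM_p)^p$ in (a) and $A:=(LM_2/\sigma)^2$ in (b). We prove that one initial round gives error at most $CA$, and that a stage changes the error from $\epsilon^0$ to

$$\epsilon^+\le\epsilon^0/8+CAJ^{-p}.\tag{8}$$

This suffices. With stage lengths $2,4,8,\dots$, induction gives error at most $2CAJ^{-p}$, because $2^p\le4$. Each stage takes at most $J+1$ rounds. Counting the initial round as $J=1$, the last completed stage has $J>T/6$.

We use the nonnegative functions

$$B_i(y):=\phi_i(y)-\phi_i(x^*_{[i]})-\langle\lambda_i^*,y-x^*_{[i]}\rangle.$$

By balance, $\sum_iB_i(x_{[i]})=\varphi(x)-\varphi^*$.

**Part (b).** In the initial round, let $\hat x^k$ minimize $F_k$, and average as in (5). In the norm with $\tau_j=1$, the function $F$ is $\sigma$-strongly convex and $\Gamma\lambda^*\in\partial F(x^*)$. Hence

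$$|x^+-x^*|\le\|\hat{\mathbf x}-x^*\|\le\|\Gamma\lambda^*\|/\sigma,$$

and (7) gives the initial bound.

In a stage, take $\lambda^0=0$ and $\tau_j=\sigma J/4$. For $\lambda=\lambda^*$, the left side of (6) equals $\sum_iB_i(y_i)\ge\frac\sigma2|x^+-x^*|^2$. Therefore

$$\epsilon^+\le\epsilon^0/8+2c_0\nu L^2\|g\|_2^2/(\sigma J)^2,$$

which is (8).

**Part (a): three inequalities.** For $v\in\partial B_i(y)$, $s>0$, and any vector $r$,

$$\begin{aligned}
s|v|&\le B_i(y)+Ls^p,\\
B_i(y+r)&\le B_i(y)+|v||r|+L|r|^p\le2B_i(y)+2L|r|^p,\\
s^{2-p}|v|^2&\le4L\,(B_i(y)+Ls^p).
\end{aligned}\tag{9}$$

Indeed, convexity and the Hölder condition give $0\le B_i(y+r)\le B_i(y)+\langle v,r\rangle+L|r|^p$. Taking $r=-sv/|v|$ proves the first line, and the second follows.

For the third, put $s':=|v|s^{2-p}/(2L)$. If $s'\le s$, then $|v|\le2Ls^{p-1}$, and the claim is immediate. Otherwise $L(s')^p\le s'|v|/2$, and the first line at $s'$ gives $s'|v|\le2B_i(y)$, as needed.

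**Part (a): the initial round.** Let $\hat x^k$ minimize $\sum_{i\in W_k}\phi_i$ subject to $|x_j|\le D$ for all its variables. Form (5).

Fix $k$ and put $e:=\hat x^k-x^*$. The point with entries $\hat x_j^k-\eta_k(j)e_j$ is feasible. By optimality, there are $\zeta_i\in\partial\phi_i(\hat x^k_{[i]})$ with

$$\sum_{i\in W_k}\sum_{j\in\mathcal N[i]}\eta_k(j)\langle\zeta_{ij},e_j\rangle\le0.$$

If $\eta_k(j)>0$, then $\mathcal N[j]\subseteq W_k$. Balance therefore lets us replace $\zeta_i$ by $v_i:=\zeta_i-\lambda_i^*$. Put $\hat g_i:=(\sum_{j\in\mathcal N[i]}g_j^2)^{1/2}$. Using $B_i(\hat x^k_{[i]})\le\langle v_i,e_{[i]}\rangle$, $|e_j|\le2D$, and (2), we get

$$\sum_{i\in W_k}\theta_k(i)B_i(\hat x^k_{[i]})\le\sum_{i\in W_k}\sum_{j\in\mathcal N[i]}(\theta_k(i)-\eta_k(j))\langle v_{ij},e_j\rangle\le\sum_{i\in W_k}4D\hat g_i\sqrt{\theta_k(i)}\,|v_i|.$$

When $\theta_k(i)>0$, apply the first line of (9) with $s=8D\hat g_i/\sqrt{\theta_k(i)}$. Since $p\le2$, the corresponding term on the right is at most

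$$\tfrac12\theta_k(i)B_i(\hat x^k_{[i]})+\tfrac12L(8D\hat g_i)^p.$$

Absorb the first part, sum over $k$, and use convexity. This gives $\sum_iB_i(y_i)\le\chi L(8D\|\hat g\|_p)^p\le CA$. By (2), $|x^+_{[i]}-y_i|\le2D\hat g_i$. The second line of (9) now gives $\varphi(x^+)-\varphi^*\le CA$.

**Part (a): a stage.** Let $\Pi$ be the orthogonal projection onto balanced families. It subtracts from $\zeta_{ij}$ its mean over $i\in\mathcal N[j]$. Spend one round posting $\zeta_i^0\in\partial\phi_i(x^0_{[i]})$, and choose

$$\lambda^0:=\Pi\zeta^0,\qquad s_j:=Dg_j/J,\qquad\tau_j:=18c_0\nu Lg_j^2s_j^{p-2}/J.$$

For the analysis, take $\zeta_i^+\in\partial\phi_i(x^+_{[i]})$ and $\lambda:=\Pi\zeta^+$. The family $r_i:=y_i-x^+_{[i]}$ is balanced by (5). Hence

$$\sum_i\langle\zeta_i^+,r_i\rangle=\sum_i\langle\lambda_i,r_i\rangle=\sum_i\langle\lambda_i,y_i\rangle.$$

By the subgradient inequality, the left side of (6) is at least $\epsilon^+$.

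The first terms on the right side of (6) sum to at most $CL\|s\|_p^p$. For the others, the third line of (9) gives

$$\begin{aligned}
s_j^{2-p}\sum_{i\in\mathcal N[j]}|\lambda_{ij}-\lambda^0_{ij}|^2
&\le2s_j^{2-p}\sum_{i\in\mathcal N[j]}\big(|\zeta_i^+-\lambda_i^*|^2+|\zeta_i^0-\lambda_i^*|^2\big)\\
&\le8L\sum_{i\in\mathcal N[j]}\big(B_i(x^+_{[i]})+B_i(x^0_{[i]})+2Ls_j^p\big).
\end{aligned}$$

Thus $\epsilon^+\le(\epsilon^++\epsilon^0)/9+CL\|s\|_p^p$. This implies (8).

**Part (c).** The function $\varphi$ is $\sigma$-strongly convex with a $\nu\kappa\sigma$-Lipschitz gradient. After $s$ steps from $0$, the accelerated gradient method has relative gap at most $2e^{-s/\sqrt{\nu\kappa}}$ [14, Sec. 2.2].

Put $\ell:=1/M_\infty$. Lemma 1 with $\rho\equiv1/\ell$ shows that each $j$ has a processor $k$ with $d_G(j,V\setminus W_k)\ge\ell/\chi$. Given the current iterates, their $j$th components $s$ steps later depend only on the $\phi_i$ with $d_G(i,j)\le2s-1$. One round can therefore perform $\lfloor\ell/(2\chi)\rfloor$ steps. It can also perform one step by posting gradients. The better choice performs at least $\ell/(4\chi)$ steps. ∎

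### D. Proof of Theorem 2

Write $[N]:=\{1,\dots,N\}$. We use the following result.

**Pointer jumping (Viola and Wigderson [15]).** *Fix $r\ge2$. Let $\pi^1,\dots,\pi^r:[N]\to[N]$, and suppose that party $s$ sees every map except $\pi^s$. The parties speak once each, in the order $1,\dots,r$, and the last announces $\pi^r\circ\dots\circ\pi^1(1)$. A protocol with shared randomness that is correct with probability at least $2/3$ on every input uses $\Omega_r(N^{1/(r-1)})$ bits.*

Their bound already holds when the maps are pointers in a tree and the last map is binary. By the minimax theorem, there is a distribution on which every cheaper protocol errs with probability at least $1/3$. We call it the *hard distribution*.

**Step 1: a scalar profile.** Let $\delta_1,\dots,\delta_q\in(0,1/4]$. Put $\delta_{q+1}:=\delta_q$, $\bar\delta_l:=\delta_l+\delta_{l+1}$, and $\Lambda:=\sum_{l\le q}\delta_l$. Starting from $f_q=0$ and $t_q>0$, define

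$$f_{l-1}=f_l+\delta_lt_l\quad(1\le l\le q),\qquad t_l=t_{l+1}+\bar\delta_lf_l\quad(1\le l<q).\tag{10}$$

Normalize so that $t_1=1$. The $t_l$ are positive and decreasing.

We claim that $f_l\le t_l$ for $l\ge1$. Assume this for some $l\ge2$. If $f_{l-1}\le t_l$, it holds for $l-1$. Otherwise, $t_{l-1}\ge t_l+\delta_lt_l\ge f_{l-1}$. This proves the claim by backward induction. It follows that $t_{l+1}\ge(1-\bar\delta_l)t_l\ge e^{-2\bar\delta_l}t_l$, and so

$$t_q\ge e^{-4\Lambda},\qquad f_0\le2.\tag{11}$$

**Step 2: encoding maps in a convex chain.** For $m=O(q^2\log N)$, there are $N$ unit vectors $v_a\in\mathbb R^{m-1}$ with pairwise inner products of magnitude at most $1/(4q)$. This follows from Hoeffding's inequality for random sign vectors. Put

$$u_a^l:=(\sqrt{\beta_l},\sqrt{1-\beta_l}\,v_a),\qquad\beta_l:=(2l-1)/(4q).$$

These are unit vectors, and

$$\frac{l-1}{2q}\le\langle u_a^l,u_b^l\rangle\le\frac l{2q}\qquad(a\ne b).\tag{12}$$

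Given maps $\pi_l:[N]\to[N]$, $1\le l<q$, define the convex cones

$$\mathcal K_l:=\{(\xi,\xi'):\langle u_a^l,\xi\rangle\le\langle u^{l+1}_{\pi_l(a)},\xi'\rangle\text{ for all }a\in[N]\}.$$

Let $R(s):=s^2/2$ for $0\le s\le2$. For $s>2$, use $2s-2$ in part (a) and $s^2/2$ in parts (b) and (c). Define $\Psi:=\sum_{l=1}^q\psi_l$, where

$$\psi_l:=\delta_lR(|\xi_l|)+\bar\delta_lR\Big(\frac{\sqrt2}{\bar\delta_l}\operatorname{dist}\big((\xi_l,\xi_{l+1}),\mathcal K_l\big)\Big).$$

We call the second term the *link*. Omit it for $l=q$, and add $-f_0\langle u_1^1,\xi_1\rangle$ to $\psi_1$.

For a closed convex set, $R(\operatorname{dist}(\cdot))$ is convex. Its gradient is the residual of the projection onto the set, truncated to length $2$ in part (a). This gradient is $1$-Lipschitz. Hence each link has a $2/\bar\delta_l$-Lipschitz gradient. In part (a), moving the arguments by a distance $s$ changes $\nabla\psi_l$ by at most

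$$\min\{3s/\bar\delta_l,\,7\}\le7(s/\bar\delta_l)^{p-1}.\tag{13}$$

Let $a_1:=1$ and $a_{l+1}:=\pi_l(a_l)$. We claim that $\xi_l^*:=t_lu^l_{a_l}$ minimizes $\Psi$. Write $u:=u^l_{a_l}$ and $u':=u^{l+1}_{a_{l+1}}$. Then $(u,u')\in\mathcal K_l$: the inequality for $a_l$ is an equality, and the others follow from (12).

The projection of $(t_lu,t_{l+1}u')$ onto the half-space indexed by $a_l$ is $\frac12(t_l+t_{l+1})(u,u')$. It lies in $\mathcal K_l$, so it is also the projection onto $\mathcal K_l$. The argument of $R$ in the link is therefore $f_l\le1$, and the gradient of the link is $f_l(u,-u')$. By (10), $\nabla\Psi(\xi^*)=0$, as claimed.

The function $R(|\cdot|)$ is quadratic within distance $1$ of $\xi_l^*$. Convexity of all the terms now gives

$$\Psi(\xi)-\Psi(\xi^*)\ge\tfrac12Z(\xi),\qquad Z(\xi):=\sum_l\delta_l\min\{1,|\xi_l-\xi_l^*|\}^2.\tag{14}$$

**Step 3: placing a chain on a crossing tree.** A *lap* of a crossing tree $\gamma$ is a closed walk that traverses each edge twice. Repeat a lap $Q>T$ times to obtain nodes $i_0,\dots,i_q$ and edges $e_l=\{i_{l-1},i_l\}$.

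For scale factors $\alpha_l,b_\gamma>0$, store the variable $\tilde\xi_l:=\alpha_l\xi_l$ at node $i_l$, and include $b_\gamma\psi_l$ in $\phi_{i_l}$. This has the form (1). Different visits to one node involve disjoint variables, because consecutive nodes of the walk differ. Different trees receive separate variables and independent maps.

For every round $t\le T$ and processor $k$, choose a position $l$ in lap $t$ with $i_l\notin W_k$. Such a position exists because $\gamma$ is crossing. Order the pairs $(t,k)$ by position, breaking ties arbitrarily. Append one more entry at the last position of lap $T$.

Assign to these $r=TK+1$ entries the maps $\pi^1,\dots,\pi^r$, drawn from the hard distribution. Let $\pi_l$ be the composition, in order, of the maps at position $l$, or the identity if there are none. At every position after lap $T$, the index $a_l$ is the answer to the pointer jumping instance.

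A $T$-round scheme yields a protocol for this instance. The maps of the other trees are drawn from shared randomness. Party $(t,k)$ knows all the data of processor $k$, because its one hidden map sits outside $W_k$. It has also heard all messages from earlier rounds. It can therefore post the message of processor $k$ in round $t$.

Fix a position $l$ after lap $T$. The last party computes the output and announces the index $a$ for which $t_lu_a^l$ is closest to $\xi_l$. By (12), these points are at least $t_l$ apart. The announcement is thus correct whenever $|\xi_l-\xi_l^*|<t_l/2$.

The trees and chain lengths below do not depend on $N$, so the total dimension is $O(\log N)$. For any large $n$, we can take $N$ exponential in $n$ and pad with extra variables. If the constant $a$ in the theorem is small enough, then $2^{an}+\lceil\log_2N\rceil$ bits are below the pointer jumping bound. Hence $|\xi_l-\xi_l^*|\ge t_l/2$ with probability at least $1/3$. If the $\delta_l$ after lap $T$ sum to at least $1$, then (11) gives

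$$\mathbb E\,Z(\xi)\ge e^{-8\Lambda}/12.\tag{15}$$

It remains to choose the scales. We may rescale $x$ and $\varphi$ afterward, so it suffices to obtain $L,D\le C$ and $\sigma=1/\nu$.

**Step 4: part (a).** Take the trees, lengths, and weights of Lemma 2. Set

$$Q:=8T,\qquad\delta_l:=\rho_{e_l}/Q,\qquad b_\gamma:=w_\gamma/Q^p,\qquad\alpha_l^2:=b_\gamma\delta_l^{1-p}.$$

By (3), we have $\delta_l\le1/4$ and $\Lambda\le4$, and the $\delta_l$ after lap $T$ sum to at least $1$. Each chain traverses each edge of its tree $2Q$ times. So, for every edge $e$,

$$\sum_\gamma\sum_{l:e_l=e}b_\gamma\delta_l^{1-p}=2\rho_e^{1-p}\sum_{\gamma\ni e}w_\gamma\le2.\tag{16}$$

The $\alpha_l^2$ at any node thus sum to at most $2\Delta$. In particular, $|x_j^*|^2\le2\Delta$.

To check the Hölder condition, put $\underline\alpha_l:=\min\{\alpha_l,\alpha_{l+1}\}$. Then $b_\gamma\le\underline\alpha_l^2\bar\delta_l^{p-1}$. If $(\tilde\xi_l,\tilde\xi_{l+1})$ moves by $s_l$, then (13) bounds the change in the gradient of $b_\gamma\psi_l$ by

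$$\frac{7b_\gamma}{\underline\alpha_l}\Big(\frac{s_l}{\underline\alpha_l\bar\delta_l}\Big)^{p-1}\le7\underline\alpha_l^{2-p}s_l^{p-1}.$$

Sum the squares over all visits to one node. Hölder's inequality bounds the result by

$$49(2\Delta)^{2-p}\Big(\sum s_l^2\Big)^{p-1}.$$

Hence $L\le C$. By (14), (15), and (3), the expected gap is at least $c\sum_\gamma b_\gamma=cM_p^p/(8T)^p$.

**Step 5: part (b).** Use the same construction with $p=2$, but take $\alpha_l^2:=b_\gamma\delta_l$. The terms $b_\gamma\delta_lR(|\xi_l|)$ now equal $\frac12|\tilde\xi_l|^2$. Give any padding variables the same cost. Share the resulting term $\frac12|x_j|^2$ equally among the $\phi_i$ with $i\in\mathcal N[j]$. This leaves $\varphi$ unchanged, reveals no map, and makes each $\phi_i$ strongly convex with modulus $1/\nu$.

At the solution, the partial gradient of any $\phi_i$ in $\tilde\xi_l$ has norm at most $4b_\gamma/\alpha_l$, since $f_l\le1$ for $l\ge1$ and $f_0\le2$. Its square is at most $16b_\gamma/\delta_l$. The variables of $\phi_i$ belong to at most $\nu\Delta$ edges, so (16) gives $|\lambda_i^*|\le C$. Finally,

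$$\mathbb E|x-x^*|^2\ge\sum_\gamma b_\gamma\,\mathbb E\,Z_\gamma\ge cM_2^2/T^2.$$

**Step 6: part (c).** Use one crossing tree with $\ell=1/M_\infty$ edges. Set

$$\delta_l:=\delta:=\sqrt{2\nu/\kappa},\qquad b_\gamma:=1,\qquad\alpha_l^2:=\delta,\qquad Q:=T+\lceil1/(2\ell\delta)\rceil.$$

The assumption on $\kappa$ gives $\delta\le1/4$. Share the quadratic terms as in Step 5. Each $\phi_i$ is $1/\nu$-strongly convex, and its gradient has Lipschitz constant at most $1+\delta^{-2}\le\kappa/\nu$.

The $\delta_l$ after lap $T$ sum to at least $1$, and $\Lambda\le1+4\ell\delta T$. Moreover, $\varphi(0)-\varphi^*\le f_0\le2$. By (14) and (15), the expected relative gap is at least

$$\tfrac1{48}\exp(-8-32\ell\delta T)\ge c\exp\big(-CT/(\sqrt\kappa M_\infty)\big).$$

In each part, the bound holds on average over the maps. It therefore holds for at least one instance. ∎

## References

[1] S. Shin, V. M. Zavala, and M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," arXiv:1810.00491.

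[2] S. Shin, M. Anitescu, and V. M. Zavala, "Overlapping Schwarz decomposition for constrained quadratic programs," arXiv:2003.07502.

[3] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," arXiv:2101.03067.

[4] X.-C. Tai and J. Xu, "Global and uniform convergence of subspace correction methods for some convex optimization problems," *Math. Comp.*, vol. 71, 2002.

[5] J. Park, "Additive Schwarz methods for convex optimization as gradient methods," *SIAM J. Numer. Anal.*, vol. 58, 2020.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal convergence rates for convex distributed optimization in networks," *J. Mach. Learn. Res.*, vol. 20, 2019.

[8] R. J. Duffin, "The extremal length of a network," *J. Math. Anal. Appl.*, vol. 5, 1962.

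[9] N. Albin, M. Brunner, R. Perez, P. Poggi-Corradini, and N. Wiens, "Modulus on graphs as a generalization of standard graph theoretic quantities," *Conform. Geom. Dyn.*, vol. 19, 2015.

[10] T. P. Mathew, P. L. Polyakov, G. Russo, and J. Wang, "Domain decomposition operator splittings for the solution of parabolic equations," *SIAM J. Sci. Comput.*, vol. 19, 1998.

[11] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[12] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

[13] J. Demmel, M. Hoemmen, M. Mohiyuddin, and K. Yelick, "Avoiding communication in sparse matrix computations," in *Proc. IPDPS*, 2008.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

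[15] E. Viola and A. Wigderson, "One-way multiparty communication lower bound for pointer jumping with applications," *Combinatorica*, vol. 29, 2009.

[16] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.
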